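\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\Large\bf On Admissibility among All Unbiased Estimators\\ in Bipartite Incidence Graph Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In bipartite incidence graph sampling, a study unit can be reached from several sampling units, and a total has many natural unbiased estimators. We give an explicit criterion for admissibility among all unbiased estimators, with no requirement of analyticity or zero-invariance on the competitors. It applies to a family of possibly nonlinear estimators that contains those of Hansen-Hurwitz type and of Horvitz-Thompson type. The criterion is sufficient under every design. It is necessary under Poisson sampling and, for sparse graphs, under simple random sampling. We also determine exactly the designs for which the theorem of Garc\'ia-Segador and Zhang on sample-space spanned estimators holds, and those for which the multiplicity estimator of a count is admissible.
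\end{abstract}

\section{Introduction}

A finite-population total generally has no best unbiased estimator (Godambe, 1955; Godambe and Joshi, 1965), so one asks at least that an estimator cannot be uniformly improved. The estimator of Horvitz and Thompson (1952), or HTE, passes this test against all unbiased competitors (Godambe and Joshi, 1965; Ramakrishnan, 1973). Aronow and Lopatto (2026) prove the same for a difference estimator with bounded outcomes. When only linear competitors are allowed, a general characterisation is given by LaMotte (1982).

Less is known in \emph{bipartite incidence graph sampling} (BIGS; Zhang, 2021), where a study unit is observed as soon as any of its ancestors among the sampling units is selected. Birnbaum and Sirken (1965) give three unbiased estimators for this situation: the HTE, the multiplicity estimator and the priority-rule estimator. The multiplicity estimator is of \emph{Hansen-Hurwitz type} (HH-type), meaning that it shares each value among the ancestors by constant weights; see Deville and Lavall\'ee (2006) on the choice of such weights. All three are of \emph{HT-type} (Patone and Zhang, 2022), meaning that the coefficient of a study unit is some function of which of its ancestors are selected.

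The closest earlier work is Garc\'ia-Segador and Zhang (2024), henceforth GZ. Their Theorem 2 states that, when only the ancestors of the observed study units are known, every sample-space spanned estimator in the class $D^{**}$ of unbiased, zero-invariant and analytic estimators is admissible in $D^{**}$. This covers the HH-type estimators. It leaves open their admissibility in the class $D$ of all unbiased estimators, and GZ list the admissibility of HT-type estimators as generally unknown even in $D^{**}$.

Our main result, Theorem \ref{th:main}, addresses both questions. It concerns estimators spanned by indicators of \emph{sets} of sampling units, and it holds in $D$, for any range of the study variable, whether or not the graph is known. Under every design it gives the admissibility of the HH-type estimators, the priority-rule estimator and almost all HT-type estimators in the setting of GZ. For two broad families of designs it is an exact characterisation, with an explicit improvement of each inadmissible estimator.

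Two further results hold for arbitrary designs. The statement of GZ turns out to need a condition on the design. Theorem \ref{th:span} gives the exact condition, and strengthens the conclusion from $D^{**}$ to $D$ whenever it holds. Theorem \ref{th:pos} characterises the admissible HH-type estimators when values and weights are non-negative.

Section 2 sets out the model, Section 3 presents the results, and Section 4 summarises them and states what remains open. The proofs are in Appendix \ref{sec:proof}.

\section{Basic concepts}

Let $F$ be a set of $N$ sampling units and $\Omega$ a finite set of study units. Each $\kappa\in\Omega$ has a non-empty \emph{ancestor set} $\beta_\kappa\subseteq F$, and is called a \emph{successor} of each of its ancestors. It carries a value $y_\kappa$ in a known non-empty set $\Y\subseteq\mathbb R$. The target is $\theta=\sum_{\kappa\in\Omega}y_\kappa$. GZ take $\Y=\mathbb R$, while $\Y=\{1\}$ corresponds to counting the study units.

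An initial sample $s_0\subseteq F$ is drawn by a design $p$ with support $\mathcal S_0$, and we observe $(\kappa,\beta_\kappa,y_\kappa)$ whenever $s_0$ meets $\beta_\kappa$. For non-empty $T\subseteq F$, put
\[
I_T(s_0)=\one\{s_0\cap T\ne\emptyset\},\qquad \pi_{(T)}=\E(I_T).
\]
We write $i$ for $\{i\}$ in subscripts, and assume throughout that $\pi_i=\E(I_i)>0$ for all $i\in F$. Functions on $\mathcal S_0$ are treated as vectors, with $\ip{v}{w}=\E(vw)$ and $\|v\|^2=\E(v^2)$.

We group the study units by ancestor set. The \emph{block} of $B\subseteq F$ is $x_B=\{(\kappa,y_\kappa):\beta_\kappa=B\}$, and $t_B$ is the total of its values. Let $\A$ be the family of possible ancestor sets, and $\K$ the family of all non-empty subsets of members of $\A$. Following GZ, we consider two situations.
\begin{itemize}
\item \emph{Graph knowledge.} The set $\Omega$ and all the $\beta_\kappa$ are fixed and known, and $\A=\{\beta_\kappa:\kappa\in\Omega\}$. Only the values are unknown.
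\item \emph{Ancestry knowledge.} For each $B$ in a given family $\A$, the block $x_B$ may contain any finite number of units, including none, with labels from an infinite stock reserved for $B$. We call $\A$ \emph{unrestricted} if, as in GZ, it contains every non-empty subset of $F$.
\end{itemize}
In both cases the population $x=(x_B)_{B\in\K}$ ranges over a product $\X=\prod_{B\in\K}\X_B$, where $\X_B$ contains only the empty block if $B\notin\A$.

\begin{definition}
An \emph{estimator} is a real function $e(s_0;x)$ that depends on $x$ only through the blocks $x_B$ with $B\cap s_0\neq\emptyset$. The class $D$ consists of the estimators with $\E(e)=\theta$ for all $x$. An estimator is \emph{admissible} in a class if no member of the class has variance at most as large for every $x$ and smaller for some $x$.
\end{definition}

No regularity, not even measurability, is imposed in $D$. An estimator is \emph{zero-invariant} if it is unchanged when study units with value zero are deleted, and equals zero when no study unit is observed. These form the subclass $D^*$ of $D$, and $D^{**}$ consists of the members of $D^*$ that are analytic in the values.

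As in Proposition 1 of GZ, $e\in D$ is admissible in $D$ if and only if $d\equiv0$ is the only estimator satisfying
\begin{equation}\label{eq:dom}
\E(d)=0\quad\text{and}\quad \|d\|^2+2\ip{e}{d}\le0\qquad\text{for all }x\in\X .
\end{equation}
Indeed, the second expression is $\V(e+d)-\V(e)$, and under \eqref{eq:dom} the estimator $e+d/2$ is strictly better than $e$ wherever $d\neq0$.

Reserving labels is only a convenience. Suppose they come from a common stock, so that a label may have different ancestors in different graphs, as in GZ. Each population then lies in a model of the present kind, obtained by dividing the unused labels among the members of $\A$. Hence admissibility in all such models implies admissibility with a common stock. Conversely, the improvements we construct from functions that ignore the labels also ignore the labels, so they remain improvements.

\section{Admissibility in the class of all unbiased estimators}

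We first give the criterion common to both levels of knowledge, and then its consequences for each.

\subsection{Given either level of knowledge}

An HH-type estimator has one term for each sampling unit, computed from the successors of that unit. We allow one term for each set of sampling units, computed from their common successors.

\begin{definition}
An estimator is \emph{set-spanned} if it is given as
\begin{equation}\label{eq:span}
e(s_0;x)=a_0+\sum_{T\in\K}a_T(x)\,I_T(s_0),
\end{equation}
where $a_0$ is a constant and $a_T$ is an arbitrary real function of the blocks $x_B$ with $B\supseteq T$.
\end{definition}

Every expression \eqref{eq:span} is an estimator, since a sample that meets $T$ meets every $B\supseteq T$. What matters for admissibility is whether the block $x_T$ can offset the contribution of the larger blocks to $a_T$.

\begin{definition}
Given \eqref{eq:span}, the \emph{excess} at $T$ is
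\[
g_T=\max\Big(\inf_{x_T}a_T,\,0\Big)+\min\Big(\sup_{x_T}a_T,\,0\Big),
\]
where $x_T$ ranges over $\X_T$ and the other blocks are held fixed. The estimator is \emph{balanced at} $T$ if $g_T\equiv0$, that is, if always $\inf_{x_T}a_T\le0\le\sup_{x_T}a_T$.
\end{definition}

A non-zero excess can be exploited if the design offers a suitable contrast.

\begin{definition}
The design \emph{isolates} $T\in\K$ if there is a vector $z_T$ such that $\E(z_T)=0$, $\ip{z_T}{I_U}=\one\{U=T\}$ for all $U\in\K$, and every sample on which $z_T\neq0$ meets every $B\in\A$ with $B\supsetneq T$.
\end{definition}

A design has \emph{full support} if every subset of $F$ has positive probability, as in Poisson sampling with all $\pi_i<1$. Next, let $\Gamma_i$ be the union of $\{i\}$ and all members of $\A$ containing $i$, and let $m=\max_i|\Gamma_i|$. We call the design \emph{rich} for $\A$ if $N\ge2m^2$ and $\mathcal S_0$ contains all subsets of some size $n$ with $m\le n\le N-m$. For instance, if the sampling units are plots along a line and each study unit lies within three consecutive plots, then $m\le5$. Simple random sampling is then rich whenever $N\ge50$ and $5\le n\le N-5$.

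\begin{lemma}\label{lem:iso}
A design with full support isolates every $T\in\K$. A rich design isolates every $T\in\K$ with $|T|\ge2$.
\end{lemma}

\begin{theorem}\label{th:main}
Assume graph or ancestry knowledge, and let $e\in D$ be given by \eqref{eq:span}.
\begin{itemize}
\item[i)] Under any design, if $e$ is balanced at every $T\in\K$, then $e$ is admissible in $D$.
\item[ii)] If the design isolates $T$, then $e'=e-g_Tz_T/\|z_T\|^2$ belongs to $D$ and
\[
\V(e')\le\V(e)-g_T^2/\|z_T\|^2\qquad\text{for all }x .
\]
In particular, under full support, $e$ is admissible in $D$ if and only if it is balanced at every $T\in\K$.
\item[iii)] Assume ancestry knowledge, with all singletons in $\A$. Suppose that $\Y$ contains values of both signs, or that the sample size is fixed and $\Y\ne\{0\}$. Then balance at every $T$ with $|T|\ge2$ is sufficient for admissibility in $D$. If the design is rich, it is also necessary.
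\end{itemize}
\end{theorem}

Parts i) and ii) use only the product structure of $\X$, so the range $\Y$ may vary with the study unit. When every study unit has a single ancestor, part i) therefore recovers the admissibility theorem of Godambe and Joshi (1965) and Proposition 4 of Aronow and Lopatto (2026). In those cases the coefficients $a_T$ depend on disjoint sets of values, which is no longer so with multiple ancestors.

For HT-type estimators the criterion is a finite check. To lighten the notation, let the coefficient of a study unit depend on it only through its ancestor set:
\[
e=\sum_{B\in\A}t_B\,c_B(s_0\cap B),\qquad c_B(\emptyset)=0,\qquad \E\{c_B(s_0\cap B)\}=1 .
\]
The values of $c_B$ at non-empty subsets of $B$ that never occur as $s_0\cap B$ may be assigned freely. For $\emptyset\ne T\subseteq B$, put
\begin{equation}\label{eq:gamma}
\gamma_{B,T}=\sum_{u\subseteq T}(-1)^{|u|+1}c_B\big(u\cup(B\setminus T)\big),
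\end{equation}
and put $\gamma_{T,T}=0$ if $T\notin\A$. By the \emph{non-negative case} we mean that $\Y=[0,\infty)$ or, given ancestry knowledge, that $\Y\subseteq[0,\infty)$ and $\Y\neq\{0\}$.

\begin{proposition}\label{prop:HT}
An HT-type estimator is set-spanned, with $a_T=\sum_{B\in\A,\,B\supseteq T}\gamma_{B,T}\,t_B$. If $\Y=\mathbb R$, it is balanced at $T$ if and only if
\begin{equation}\label{eq:real}
\gamma_{B,T}\ne0\ \Longrightarrow\ \gamma_{T,T}\neq0\qquad\text{for all }B\in\A,\ B\supsetneq T .
\end{equation}
In the non-negative case, it is balanced at $T$ if and only if
\begin{equation}\label{eq:nonneg}
\gamma_{B,T}\ne0\ \Longrightarrow\ \gamma_{B,T}\,\gamma_{T,T}<0\qquad\text{for all }B\in\A,\ B\supsetneq T .
\end{equation}
\end{proposition}

When $\Y=\mathbb R$ and \eqref{eq:real} fails, we have $g_T=a_T$, so the improvement in Theorem \ref{th:main} is linear. For real values, the HT-type estimators that the theorem shows to be inadmissible are thus inadmissible in $D^{**}$ as well.

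The HTE has $\gamma_{B,B}=1/\pi_{(B)}$, and the multiplicity estimator has $\gamma_{B,i}=1/(|B|\pi_i)$ for $i\in B$; their other coefficients vanish. For the priority rule, order $F$, let $b=|B|$, and let $B_r$ consist of the first $r$ elements of $B$. Let $q_r$ be the probability that the $r$th element is the first one in the sample. The estimator is defined and unbiased when all $q_r>0$, and, with $I_{B_0}=0$,
\begin{equation}\label{eq:prio}
c_B=\sum_{r=1}^{b}\frac{I_{B_r}-I_{B_{r-1}}}{b\,q_r},\qquad
\gamma_{B,B}=\frac1{b\,q_b},\qquad
\gamma_{B,B_r}=\frac1{b\,q_r}-\frac1{b\,q_{r+1}}\quad(r<b).
\end{equation}
Again the other coefficients vanish.

\begin{example}\label{ex:hybrid}
Let $F=\{1,2,3\}$, with $\A$ unrestricted, $\Y=\mathbb R$ and all eight samples equally likely. Both the multiplicity and the priority-rule estimator satisfy \eqref{eq:real}, so both are admissible. Now use the multiplicity weights for $|B|\le2$ and the priority rule for $B=F$. At $T=\{1,2\}$ we get $\gamma_{T,T}=0$ and $\gamma_{F,T}=-4/3$, so this hybrid is inadmissible. Theorem \ref{th:main} changes $c_F$ on the samples $\{3\},\{1,3\},\{2,3\},F$ from $(8,2,4,2)/3$ to $(7,3,5,1)/3$, which lowers the variance by $t_F^2/18$ for every population.
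\end{example}

\subsection{Given graph knowledge}

On a known graph, condition \eqref{eq:real} involves the ancestor sets that actually occur. Applying it to the coefficients of the multiplicity estimator gives the following.

\begin{corollary}
Assume graph knowledge and $\Y=\mathbb R$. The multiplicity estimator is admissible in $D$ if every sampling unit that has a successor is the sole ancestor of some study unit. Under full support this condition is also necessary.
\end{corollary}

Call an estimator \emph{sufficient} if it agrees on any two initial samples that yield the same study units. Sufficiency does not ensure admissibility in $D$. On the graph with one study unit for each non-empty subset of $F$, the observed study units determine $s_0$, so the hybrid of Example \ref{ex:hybrid} is sufficient and inadmissible.

Theorem 1 of GZ states that, given graph knowledge, sufficiency is equivalent to admissibility in $D^*$, with variances compared over all graphs. One direction needs correction. A zero-invariant estimator is unchanged if the unobserved values are set to zero and those units are then deleted. It therefore uses only ancestry knowledge, and $D^*$ is the same class at both levels. By Corollary \ref{cor:anc} below, the multiplicity estimator is admissible in $D^*$, although it is not sufficient in Example 1 of GZ. The source of the difficulty is that their zero-invariant Rao-Blackwellization depends on which unobserved values are zero, so it need not produce an estimator.

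\subsection{Given ancestry knowledge}

In this subsection we assume ancestry knowledge, that $\A$ contains all singletons, and that $\A=\K$. This includes the unrestricted case.

\begin{corollary}\label{cor:anc}
Let $\Y=\mathbb R$. Under any design, the following are admissible in $D$:
\begin{itemize}
\item[i)] every unbiased estimator $\sum_{i\in s_0}a_i$, where $a_i$ is any function of the labels, ancestor sets and values of the successors of $i$, and in particular the HH-type estimators;
\item[ii)] every HT-type estimator with $\gamma_{B,B}\ne0$ for all $B\in\A$, and in particular the priority-rule estimator whenever it is unbiased.
\end{itemize}
The inadmissible HT-type estimators lie in a union of at most $|\A|$ hyperplanes of the affine space of unbiased coefficients $(c_B)$.
\end{corollary}

We now turn to the exact statement of GZ. Let $R$ be the span of $\{I_i:i\in F\}$. They call $e$ \emph{sample-space spanned} if $e(\cdot\,;x)\in R$ for every $x$. This is wider than part i) of Corollary \ref{cor:anc}, because the coefficient of $I_i$ may depend on study units that are not successors of $i$. For some designs it is too wide.

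\begin{example}\label{ex:counter}
Take a simple random sample of size two from $F=\{1,2,3\}$, and list the samples as $\{1,2\},\{1,3\},\{2,3\}$. Here $R=\mathbb R^3$. Let $e=\sum_Bt_Bc_B$, where the vectors $c_B$ are $c_3=(0,\frac32,\frac32)$, $c_F=(1,2,0)$ and $c_B=(3,0,0)$ for all other $B$. Then $e\in D^{**}$ is sample-space spanned. Replacing $c_F$ by $(1,1,1)$ removes the term $t_F(0,1,-1)$, which is orthogonal to the rest, and lowers the variance by $2t_F^2/3$. Thus Theorem 2 and Corollary 3 of GZ fail for this design.
\end{example}

\begin{definition}
Let $R_j$ be the space of vectors in $R$ that have mean zero and vanish on all samples not containing $j$. Let $W$ be the smallest vector space that contains $1$ and $I_F$ and satisfies
\begin{equation}\label{eq:rule}
R_j\subseteq W\ \Longrightarrow\ I_j\in W\qquad\text{for all }j\in F.
\end{equation}
\end{definition}

One finds $W$ by starting from the span of $1$ and $I_F$ and applying \eqref{eq:rule} at most $N$ times.

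\begin{theorem}\label{th:span}
Let $\A$ be unrestricted and $\Y=\mathbb R$. For any design, the following are equivalent:
\begin{itemize}
\item[i)] $R\subseteq W$;
\item[ii)] every sample-space spanned estimator in $D^*$ is admissible in $D$;
\item[iii)] every sample-space spanned estimator in $D^{**}$ is admissible in $D^{**}$.
\end{itemize}
They hold if the design has full support, if its samples are pairwise disjoint, or if $\mathcal S_0$ contains all subsets of some size $n$ with $1\le n\le N-2$.
\end{theorem}

Finally, Corollary \ref{cor:anc} relies on values of both signs, whereas one often wishes to estimate a count. The design then matters. An HH-type estimator whose weights depend only on the ancestor set has $c_B=\sum_{i\in B}w_{iB}I_i/\pi_i$, where $\sum_{i\in B}w_{iB}=1$.

\begin{theorem}\label{th:pos}
Consider the non-negative case, any design, and an HH-type estimator with all $w_{iB}\ge0$. It is admissible in $D$ if and only if, for each $B\in\A$, there are $\lambda_j\ge0$ such that $c_B+\sum_{j\in F}\lambda_jI_j$ is constant on the samples that meet $B$.

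In particular, for unrestricted $\A$, the multiplicity estimator is admissible in $D$ if and only if there are $\nu_j>0$ such that $\sum_{j\in s_0}\nu_j=1$ for every non-empty $s_0\in\mathcal S_0$.
\end{theorem}

The multiplicity estimator of a count is thus admissible under every fixed-size design, and inadmissible under Poisson sampling with $N\ge2$ and all $\pi_i<1$. By contrast, the priority-rule estimator stays admissible under Poisson sampling with equal probabilities: the $q_r$ in \eqref{eq:prio} decrease, so \eqref{eq:nonneg} holds.

\begin{example}
Let the samples $\emptyset,\{1\},\{2\},F$ from $F=\{1,2\}$ be equally likely. The multiplicity estimator has $c_F=(0,1,1,2)$. Changing this to $(0,1,\frac32,\frac32)$ lowers the variance by $t_F(4t_1+t_F)/8$, which is never negative for counts.
\end{example}

\section{Concluding remarks}

For set-spanned estimators, balance ensures that no unbiased estimator, however irregular, is uniformly better. Table \ref{tab:sum} collects the consequences given ancestry knowledge. The statements about HT-type estimators for arbitrary and full-support designs also hold given graph knowledge.

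\begin{table}[ht]
\centering\small
\caption{Admissibility in $D$ in the setting of Section 3.3. Conditions are required at every $T$ unless stated otherwise.}\label{tab:sum}
\begin{tabular}{l|l|l|l}\hline
Values & Design & HH-type ($w_{iB}\ge0$) & HT-type\\ \hline
Real & Any & Admissible & If \eqref{eq:real}\\
Real & Full support or rich & Admissible & Iff \eqref{eq:real}\\ \hline
Non-negative & Any & Iff as in Theorem \ref{th:pos} & If \eqref{eq:nonneg}\\
Non-negative & Full support & Iff $\A$ has only singletons & Iff \eqref{eq:nonneg}\\
Non-negative & Fixed size and rich & Admissible & Iff \eqref{eq:nonneg} for $|T|\ge2$\\ \hline
\end{tabular}
\end{table}

Two questions remain. We have not shown that balance is necessary when the design does not isolate the relevant sets. Under simple random sampling with unrestricted $\A$, for instance, this leaves the HT-type estimators that violate \eqref{eq:real} without a general classification. Nor do we have an exact criterion for estimators that are not set-spanned, such as linear ones in which the coefficient of a study unit depends on the selection of units other than its ancestors.

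\appendix
\section{Proofs}\label{sec:proof}

Proof of Lemma \ref{lem:iso}.
\begin{proof}
In each case we choose distinct samples $s_u\in\mathcal S_0$, indexed by $u\subseteq T$, and put $z_T(s_u)=(-1)^{|u|+1}/p(s_u)$, with $z_T=0$ elsewhere. Then $\E(z_T)=0$ and
\begin{equation}\label{eq:alt}
\ip{z_T}{I_U}=\sum_{u\subseteq T}(-1)^{|u|}\,\one\{s_u\cap U=\emptyset\}.
\end{equation}

Under full support, take $s_u=u\cup(F\setminus T)$. These samples meet every $B\supsetneq T$, and \eqref{eq:alt} equals
\[
\one\{U\subseteq T\}\prod_{i\in T}\big(1-\one\{i\notin U\}\big)=\one\{U=T\}.
\]

Now let the design be rich and $|T|\ge2$. Let $T^+$ be the union of the members of $\A$ containing $T$. Then $T\subseteq T^+\subseteq\Gamma_i$ for $i\in T$, so $|T^+|\le m$. Choose a partner $i'$ for each $i\in T$ in turn, avoiding $\Gamma_j$ for every $j$ that is in $T$ or is an earlier partner. This is possible because at most $(2m-1)m<N$ units are excluded. Let $T'$ be the set of partners. It is disjoint from $T^+$, and a member of $\K$ that contains a partner contains no other element of $T\cup T'$.

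Since $|T^+|\le n$ and $n+|T|\le N$, there is a set $Q\supseteq T^+\setminus T$ of size $n-|T|$ that is disjoint from $T\cup T'$. Take
\[
s_u=Q\cup u\cup\{i':i\in T\setminus u\}.
\]
These samples have size $n$ and meet every $B\in\A$ with $B\supsetneq T$. The sum \eqref{eq:alt} is
\[
\one\{U\cap Q=\emptyset\}\prod_{i\in T}\big(\one\{i'\notin U\}-\one\{i\notin U\}\big),
\]
which is $1$ for $U=T$. If it is non-zero for some $U\in\K$, then $U$ contains exactly one element of each pair $\{i,i'\}$. There are at least two pairs, so $U$ contains no partner, and $U\supseteq T$. Then $U\setminus T\subseteq T^+\setminus T\subseteq Q$, which forces $U=T$.
\end{proof}

The next lemma is the main step towards Theorem \ref{th:main}. Averaging over finitely supported priors is a familiar route to admissibility; see the stepwise Bayes method of Meeden and Ghosh (1983) and the product priors of Aronow and Lopatto (2026). Here the prior of a block depends on the larger blocks, and the blocks are eliminated one at a time.

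\begin{lemma}\label{lem:elim}
Let $P$ be a finite family of sets, and let $a_T,f_T$ $(T\in P)$ be real functions on a product $\prod_{B\in P}\X_B$ of non-empty sets. Suppose that, for each $T\in P$,
\begin{itemize}
\item[(a)] $a_T$ depends only on the coordinates $x_B$ with $B\supseteq T$;
\item[(b)] $f_T$ does not depend on the coordinates $x_B$ with $B\subseteq T$;
\item[(c)] $\inf_{x_T}a_T\le0\le\sup_{x_T}a_T$, whatever the other coordinates.
\end{itemize}
If $\sum_Tf_T^2\le C\sum_Ta_Tf_T$ everywhere, for a constant $C>0$, then all $f_T\equiv0$.
\end{lemma}

\begin{proof}
We use induction on $|P|$, the empty case being trivial. Let $T$ be minimal in $P$ under inclusion, and write $x=(x_T,x')$. By (a) and (b), both $f_T$ and the $a_U$ with $U\ne T$ are functions of $x'$ alone.

For each integer $k\ge1$ and each value of $(x_B)_{B\supsetneq T}$, choose a probability distribution $\mu_k$ on at most two points of $\X_T$ such that $|\int a_T\,d\mu_k|\le1/k$. If $a_T$ takes both signs, two points give mean zero. Otherwise, by (c), a single point suffices. For $U\neq T$, put
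\[
f_U^{(k)}(x')=\int f_U(x_T,x')\,\mu_k(dx_T).
\]
These functions still satisfy (b). Indeed, if $T\subseteq U$, then $f_U$ does not depend on $x_T$, so $f_U^{(k)}=f_U$. If $T\not\subseteq U$, then no superset of $T$ is contained in $U$, so neither $\mu_k$ nor the integrand depends on the $x_B$ with $B\subseteq U$.

Averaging the assumed inequality and using Jensen's inequality, we obtain
\[
f_T^2+\sum_{U\ne T}\big(f_U^{(k)}\big)^2\le\frac{C|f_T|}{k}+C\sum_{U\neq T}a_Uf_U^{(k)} .
\]
The left side is quadratic and the right side affine in the $f_U^{(k)}(x')$, so for each $x'$ these numbers are bounded in $k$. By Tychonoff's theorem, a subnet converges pointwise to functions $\bar f_U$. They satisfy (b) and
\[
f_T^2+\sum_{U\ne T}\bar f_U^2\le C\sum_{U\ne T}a_U\bar f_U .
\]
The induction hypothesis for $P\setminus\{T\}$ gives $\bar f_U\equiv0$ for all $U\neq T$, and the last display then gives $f_T\equiv0$.

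Now fix any $x_T$. Since $f_T\equiv0$, the original functions $f_U(x_T,\cdot)$, $U\ne T$, satisfy the hypotheses for $P\setminus\{T\}$. A second use of the induction hypothesis shows that they vanish.
\end{proof}

\noindent Proof of Theorem \ref{th:main}.
\begin{proof}
$i)$ Let $d$ satisfy \eqref{eq:dom}, and put
\begin{equation}\label{eq:f}
f_T(x)=-\ip{I_T}{d}=\sum_{s_0:\,s_0\cap T=\emptyset}p(s_0)\,d(s_0;x),
\end{equation}
where the second equality uses $\E(d)=0$. A sample that misses $T$ misses every $B\subseteq T$, so $f_T$ satisfies (b) of Lemma \ref{lem:elim}, with $P=\K$. Conditions (a) and (c) hold by assumption. Since $|f_T|\le\|d\|$, it follows from \eqref{eq:dom} and \eqref{eq:span} that
\begin{equation}\label{eq:key}
\frac1{|\K|}\sum_Tf_T^2\le\|d\|^2\le2\sum_Ta_Tf_T .
\end{equation}
Lemma \ref{lem:elim} gives $f_T\equiv0$ for all $T$, and then \eqref{eq:key} gives $d\equiv0$.

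$ii)$ The excess $g_T$ is finite and depends only on the blocks $x_B$ with $B\in\A$ and $B\supsetneq T$. These are all observed wherever $z_T\ne0$. Hence $g_Tz_T$ is an estimator with mean zero, and $e'\in D$. If $g_T>0$ then $a_T\ge g_T$, and if $g_T<0$ then $a_T\le g_T$, so always $a_Tg_T\ge g_T^2$. As $\ip{e}{z_T}=a_T$,
\[
\V(e')-\V(e)=\frac{g_T^2-2a_Tg_T}{\|z_T\|^2}\le-\frac{g_T^2}{\|z_T\|^2}.
\]
The statement for full support follows from Lemma \ref{lem:iso} and part $i)$.

$iii)$ We use the device, due to GZ, of adding study units whose only ancestor is $j$. Changing the block $x_j$ affects no coefficient other than $a_j$. By unbiasedness, $\pi_ja_j-t_j$ therefore does not depend on $x_j$. If $\Y$ has values of both signs, then $t_j$ is unbounded in both directions. So $e$ is balanced at every singleton, and part $i)$ applies.

Suppose next that $\Y$ contains a positive value, and let $d$ satisfy \eqref{eq:dom}. With $v=e-a_jI_j$,
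\[
2a_jf_j\ge\|d\|^2+2\ip{v}{d}\ge-\|v\|^2 .
\]
Neither $f_j$ nor $v$ depends on $x_j$. Letting $t_j\to\infty$ shows, for any design, that
\begin{equation}\label{eq:sign}
f_j(x)\ge0\qquad\text{for all }j\in F,\ x\in\X .
\end{equation}
If $\Y$ contains a negative value, we get $f_j\le0$ in the same way. For fixed sample size $n$ we have $\sum_jf_j=-n\E(d)=0$, so in either case all $f_j\equiv0$. We may then replace every $a_j$ by zero in \eqref{eq:key}. Condition (c) now holds at every $T$, and Lemma \ref{lem:elim} gives $d\equiv0$ as before.

Necessity for rich designs follows from part $ii)$ and Lemma \ref{lem:iso}.
\end{proof}

\noindent Proof of Proposition \ref{prop:HT}.
\begin{proof}
Apply the full-support calculation of Lemma \ref{lem:iso} with $B$ in place of $F$. It shows that the linear forms \eqref{eq:gamma} are dual to the $2^{|B|}-1$ functions $u\mapsto\one\{u\cap T\ne\emptyset\}$ on the subsets of $B$. These functions are thus a basis for the functions vanishing at $\emptyset$. Hence $c_B(s_0\cap B)=\sum_{\emptyset\neq T\subseteq B}\gamma_{B,T}I_T(s_0)$, which gives $a_T$.

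Write $a_T=\gamma_{T,T}t_T+h$, where $h=\sum_{B\supsetneq T}\gamma_{B,T}t_B$. If $\gamma_{T,T}=0$, then $g_T=h$. If $\gamma_{T,T}\neq0$ and $\Y=\mathbb R$, then $g_T=0$. In the non-negative case, $t_T$ has minimum zero and is unbounded above for $T\in\A$. So $g_T=\max(h,0)$ if $\gamma_{T,T}>0$, and $g_T=\min(h,0)$ if $\gamma_{T,T}<0$. Any one $t_B$, $B\in\A$, can be positive while the others are zero, and both criteria follow.
\end{proof}

\noindent Proof of Corollary \ref{cor:anc}.
\begin{proof}
In $i)$ we have $a_T=0$ for $|T|\ge2$, so part $iii)$ of Theorem \ref{th:main} applies. In $ii)$, condition \eqref{eq:real} holds at every $T$, and the priority rule qualifies by \eqref{eq:prio}. Finally, each $\gamma_{B,B}$ is an affine function of the coefficients that is non-zero at the HTE, so its zero set is a hyperplane or is empty.
\end{proof}

\noindent Proof of Theorem \ref{th:span}.
\begin{proof}
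$i)\Rightarrow ii)$ Let $e\in D^*$ be sample-space spanned, and let $d$ satisfy \eqref{eq:dom}. Write $e(x)$ and $d(x)$ for the vectors at $x$. Let $W'$ be the space of vectors orthogonal to $d(x)$ for every $x$, so that $1\in W'$. At the empty population $e=0$, and hence $d=0$ by \eqref{eq:dom}. The empty sample, if it is possible, observes no block, so $d$ vanishes on it for every $x$. Thus $I_F\in W'$.

Suppose that $R_j\subseteq W'$. Given $x$, form $x^\tau$ by adding a study unit with ancestor set $\{j\}$ and value $\tau$. The vector $e(x^\tau)-e(x)-\tau I_j/\pi_j$ lies in $R_j$, so it is orthogonal to $d(x^\tau)$. Also $\ip{I_j}{d(x^\tau)}=\ip{I_j}{d(x)}$ by \eqref{eq:f}. Hence \eqref{eq:dom} at $x^\tau$ gives
\[
\frac{2\tau}{\pi_j}\ip{I_j}{d(x)}\le-\|d(x^\tau)\|^2-2\ip{e(x)}{d(x^\tau)}\le\|e(x)\|^2 .
\]
This holds for all real $\tau$, so $I_j\in W'$. Thus $W'$ satisfies \eqref{eq:rule}, and $R\subseteq W\subseteq W'$. It follows that $\ip{e}{d}=0$ everywhere, and $d\equiv0$ by \eqref{eq:dom}.

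$ii)\Rightarrow iii)$ This is immediate from $D^{**}\subseteq D^*\subseteq D$.

$iii)\Rightarrow i)$ Suppose that $G=\{j:I_j\notin W\}$ is non-empty. Then $N\ge2$, because $I_F\in W$. By \eqref{eq:rule}, for each $j\in G$ there is $r_j\in R_j\setminus W$. A real vector space is not a finite union of proper subspaces, so some $z\in W^\perp$ has $\ip{z}{r_j}\ne0$ for all $j\in G$. Define
\[
c_j=\frac{I_j}{\pi_j}\quad(j\notin G),\qquad
c_j=\frac{I_j}{\pi_j}-\frac{\ip{z}{I_j}}{\pi_j\ip{z}{r_j}}\,r_j\quad(j\in G).
\]
Each $c_j$ lies in $R$, has mean one, vanishes on the samples without $j$, and is orthogonal to $z$. For each $B\ne F$ with $|B|\ge2$, put $c_B=c_j$ for some $j\in B$. Put $c_F=c_k+r_k$ for some $k\in G$. Then $e=\sum_Bt_Bc_B$ is a sample-space spanned member of $D^{**}$, and $\ip{e}{z}=t_F\ip{r_k}{z}$.

Since $z$ is orthogonal to $1$ and $I_F$, it has mean zero and vanishes on the empty sample, if there is one. Every other sample observes $t_F$. Hence $e-t_F\ip{r_k}{z}z/\|z\|^2$ belongs to $D^{**}$. Its variance is smaller than that of $e$ by $t_F^2\ip{r_k}{z}^2/\|z\|^2$, so $iii)$ fails.

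For the designs listed, it is enough to show that every $R_j=\{0\}$. This is clear for disjoint samples, as only one of them contains $j$. Otherwise let $\sum_ib_iI_i\in R_j$. Under full support, the samples $\{i\}$ give $b_i=0$ for $i\ne j$. In the last case, $\sum_{i\in s_0}b_i=0$ for every $n$-subset $s_0$ of $F\setminus\{j\}$. Exchanging one unit shows that the $b_i$, $i\ne j$, are equal, and hence zero. In both cases the zero mean then gives $b_j=0$.
\end{proof}

\noindent Proof of Theorem \ref{th:pos}.
\begin{proof}
Suppose the condition holds and $d\not\equiv0$ satisfies \eqref{eq:dom}. By \eqref{eq:sign}, $\ip{I_j}{d}\le0$ for all $j$ and $x$. In the manner of the induction of Godambe and Joshi (1965), take a population $x$ with the fewest study units such that $d(x)\neq0$. Let $x_B$ be any non-empty block. Deleting one of its units does not change $d$ on the samples that miss $B$, so by minimality $d(x)$ vanishes on those samples. As $d(x)$ has mean zero, it is orthogonal to $c_B+\sum_j\lambda_jI_j$. Therefore
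\[
\ip{c_B}{d(x)}=-\sum_j\lambda_j\ip{I_j}{d(x)}\ge0 .
\]
Summing with the weights $t_B\ge0$ gives $\ip{e(x)}{d(x)}\ge0$, which contradicts \eqref{eq:dom}.

Suppose the condition fails for $B$. Then $-c_B$ lies outside the cone of vectors $v+\sum_j\lambda_jI_j$, where $\lambda_j\geq0$ and $v$ is constant on the samples that meet $B$. This cone is finitely generated, so Farkas' lemma gives a vector $z$ that is orthogonal to all such $v$, with $\ip{I_j}{z}\le0$ for all $j$ and $\ip{c_B}{z}<0$. The orthogonality means that $z$ vanishes on the samples that miss $B$ and has mean zero. Thus $d=\varepsilon t_Bz$ is an estimator with mean zero. Since the weights are non-negative, $\ip{c_{B'}}{z}\le0$ for every $B'\in\A$, and so
\[
\V(e+d)-\V(e)\le t_B^2\big(\varepsilon^2\|z\|^2+2\varepsilon\ip{c_B}{z}\big).
\]
With $\varepsilon=-\ip{c_B}{z}/\|z\|^2$, the right side is negative whenever $t_B>0$ and zero otherwise. Hence $e$ is inadmissible.

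For the multiplicity estimator, every $I_j$ has a positive coefficient in $c_F$, so the condition at $B=F$ yields the $\nu_j$ after rescaling. Conversely, given the $\nu_j$, the vector $M\sum_j\nu_jI_j-c_B$ is a non-negative combination of the $I_j$ for large $M$. This gives the condition at every $B$.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{6mm}\setlength{\itemindent}{-6mm}\setlength{\itemsep}{0pt}}
\item Aronow, P.M. and Lopatto, P. (2026). Minimax unbiased estimation for finite populations with bounded outcomes. arXiv:2605.20572.
\item Birnbaum, Z.W. and Sirken, M.G. (1965). Design of sample surveys to estimate the prevalence of rare diseases: three unbiased estimates. \emph{Vital and Health Statistics}, Ser.~2, No.~11.
\item Deville, J.-C. and Lavall\'ee, P. (2006). Indirect sampling: the foundations of the generalized weight share method. \emph{Survey Methodology}, 32, 165--176.
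\item Garc\'ia-Segador, P. and Zhang, L.-C. (2024). On admissibility in bipartite incidence graph sampling. arXiv:2409.07970.
\item Godambe, V.P. (1955). A unified theory of sampling from finite populations. \emph{J. Roy. Statist. Soc. B}, 17, 269--278.
\item Godambe, V.P. and Joshi, V.M. (1965). Admissibility and Bayes estimation in sampling finite populations, I. \emph{Ann. Math. Statist.}, 36, 1707--1722.
\item Horvitz, D.G. and Thompson, D.J. (1952). A generalization of sampling without replacement from a finite universe. \emph{J. Amer. Statist. Assoc.}, 47, 663--685.
\item LaMotte, L.R. (1982). Admissibility in linear estimation. \emph{Ann. Statist.}, 10, 245--255.
\item Meeden, G. and Ghosh, M. (1983). Choosing between experiments: applications to finite population sampling. \emph{Ann. Statist.}, 11, 296--305.
\item Patone, M. and Zhang, L.-C. (2022). Weighting estimation under bipartite incidence graph sampling. \emph{Statistical Methods \& Applications}, doi:10.1007/s10260-022-00659-w.
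\item Ramakrishnan, M.K. (1973). An alternative proof of the admissibility of the Horvitz-Thompson estimator. \emph{Ann. Statist.}, 1, 577--579.
\item Zhang, L.-C. (2021). \emph{Graph Sampling}. CRC Press.
\end{list}

\end{document}
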